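\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\Theta}
\newcommand{\La}{\Lambda}
\newcommand{\Si}{\Sigma}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
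\DeclareMathOperator{\sgn}{sgn}

\title{\bf Solvability of Equilibrium Riccati Equations\\ with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study time-inconsistent stochastic linear-quadratic control problems with bounded random
coefficients and weights, no Markovian structure, and the control in the diffusion.
The equilibrium Riccati equation (ERE) is then a continuum of matrix-valued quadratic backward
stochastic differential equations, coupled through the diagonal of their martingale integrands.
Suppose that the cost is uniformly convex in the control. Suppose also that the weights are
continuous in the initial time for the supremum norm, and are either nondecreasing or of finite
$p$-variation in that norm for some $p<2$. We prove that on every finite horizon the ERE has exactly
one bounded solution with an admissible feedback. This feedback is the only closed-loop equilibrium
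among admissible linear strategies, the equilibrium condition being imposed in probability at almost
every time. The restriction $p<2$ is sharp: we construct a scalar problem with a positive,
$\frac12$-H\"older terminal weight for which neither a solution nor such an equilibrium exists.
The proof combines an a priori estimate with Picard iterations in BMO, and uses no dynamic programming.

\section{Introduction}

Linear-quadratic (LQ) models are a main source of computable equilibria in time-inconsistent
stochastic control. In applications their coefficients, such as interest rates and volatilities,
are often random. This paper establishes existence and uniqueness in that case.

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\cF,\mathbb P)$, let $\{\cF_t\}$ be its
augmented filtration, and write $\E_t=\E[\,\cdot\,|\cF_t]$. Fix $T>0$. For a square-integrable
$\cF_t$-measurable $\xi$ with values in $\R^n$, consider the state equation
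\begin{equation}\label{state}
dX(s)=[A(s)X(s)+B(s)u(s)]ds+[C(s)X(s)+D(s)u(s)]dW(s),\qquad X(t)=\xi,
\end{equation}
and the cost
\begin{equation}\label{cost}
J(t,\xi;u)=\E_t\Big[\int_t^T\big(\ip{Q(t,s)X(s)}{X(s)}+\ip{R(t,s)u(s)}{u(s)}\big)ds
+\ip{G(t)X(T)}{X(T)}\Big].
\end{equation}
The control $u$ lies in the space $\cU[t,T]$ of progressively measurable $\R^m$-valued processes with
$\E\int_t^T|u|^2ds<\infty$. The matrices $A,B,C,D,Q(t,\cdot),R(t,\cdot)$ are bounded progressively
measurable processes, and $G(t)$ is bounded and $\cF_T$-measurable. Since the weights change with the
initial time $t$, a plan that is optimal today may be abandoned tomorrow. Following Strotz
\cite{Strotz}, one looks for a strategy from which no short deviation is profitable.

With random coefficients one has to allow unbounded feedbacks. By a \emph{feedback} we mean a
progressively measurable $\R^{m\times n}$-valued process $\Th$ with $\int_0^T|\Th|^2ds<\infty$ a.s. Put
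\[
A_\Th=A+B\Th,\qquad C_\Th=C+D\Th,\qquad d\Phi=A_\Th\Phi\,ds+C_\Th\Phi\,dW,\quad \Phi(0)=I.
\]
The process $\Phi$ is continuous and invertible. We write $\Phi(t,s)=\Phi(s)\Phi(t)^{-1}$.

\begin{definition}\label{def:eq}
A feedback $\Th$ is \emph{admissible} if, for some constant $K$,
\begin{equation}\label{adm}
\E_t\int_t^T|\Th(s)\Phi(t,s)x|^2ds\le K^2|x|^2,\qquad t\in[0,T],\ x\in\R^n.
\end{equation}
In this case we write $\Th\in\cA_K$. An admissible $\Th$ is a \emph{closed-loop equilibrium strategy}
if for every $x\in\R^n$, almost every $t\in[0,T)$ and every $u\in\cU[t,T]$,
\begin{equation}\label{eqm}
\frac1\e\Big[J(t,\bar X(t);u^\e)-J(t,\bar X(t);\Th\bar X)\Big]^-\longrightarrow0
\quad\text{in probability as }\e\downarrow0.
\end{equation}
Here $\bar X=\Phi x$, $[\,\cdot\,]^-$ is the negative part, and $u^\e$ equals $u$ on $[t,t+\e]$ and is
generated by the feedback $\Th$ afterwards.
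\end{definition}

Condition \eqref{adm} says that the outcome of $\Th$ is a control, with a bound independent of the
starting time. Condition \eqref{eqm} follows from the customary requirement that the difference
quotient have a nonnegative lower limit, a.s., for every $t$. Our uniqueness and nonexistence results
therefore cover the customary notion as well. We also verify that stronger requirement when the
weights are H\"older continuous in $t$ with exponent greater than $\frac12$.

The equilibrium Riccati equation (ERE) of the problem is the following family of backward stochastic
differential equations (BSDEs), indexed by $t\in[0,T]$:
\begin{equation}\label{ERE}
\left\{\begin{aligned}
&d_sP(t,s)=-\big[\cL_\Th\big(P(t,s),\La(t,s)\big)+Q(t,s)+\Th^\top R(t,s)\Th\big]ds+\La(t,s)dW(s),
\quad s\in[t,T],\\
&P(t,T)=G(t),
\end{aligned}\right.
\end{equation}
where $\cL_\Th(P,\La)=PA_\Th+A_\Th^\top P+C_\Th^\top PC_\Th+\La C_\Th+C_\Th^\top\La$ and
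\begin{equation}\label{Theta}
\Th(s)=-\big[R(s,s)+D^\top P(s,s)D\big]^{-1}\big[B^\top P(s,s)+D^\top P(s,s)C+D^\top\La(s,s)\big].
\end{equation}

Two special cases are well understood. For deterministic data, $\La=0$. Yong \cite{Yong2017} solved
this case for weights that are nondecreasing in $t$ and satisfy the \emph{standard condition}
\begin{equation}\label{standard}
Q\ge0,\qquad G\ge0,\qquad R\ge\delta I\quad\text{for some }\delta>0.
\end{equation}
Ma and Wang \cite{MaWang}, whose paper is our starting point, reproved this by an a priori estimate and
a Picard iteration, without dynamic programming. For random data independent of $t$, \eqref{ERE} is the
stochastic Riccati equation. Its solvability was a long-standing problem of Bismut \cite{Bismut}. It
was settled by Tang \cite{Tang2003,Tang2015} under \eqref{standard}, and by Sun, Xiong and Yong
\cite{SXY} under uniform convexity. When both features are present, three obstacles appear.

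\begin{itemize}
\item For each $t$, $\La(t,s)$ is defined only for almost every $s$. The existence of the diagonal
$\La(s,s)$ is part of the problem.
\item The proofs in \cite{Tang2003,Tang2015,SXY} obtain $P$ from an optimal control or a value function,
which exists by convexity. An equilibrium is not given to us as the minimizer of a functional.
\item The contraction in \cite{MaWang} gains a factor $\sqrt h$ on an interval of length $h$, because
the feedbacks are bounded. Here their natural norm is a BMO norm, which need not be small on short
intervals.
\end{itemize}

This leaves the time-inconsistent counterpart of Bismut's problem:
{\it is the ERE with general random coefficients and controlled diffusion solvable on an arbitrary
horizon, and how much regularity in the initial time does that take?}

We answer both questions. Assume that the data are bounded, the cost is uniformly convex, and the
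weights are continuous in $t$, uniformly in $(s,\omega)$. Assume further that they are either
nondecreasing in $t$, or of finite $p$-variation in $t$ for the supremum norm with some $p<2$. Then
the ERE has a unique bounded solution with an admissible feedback (Theorem \ref{thm:global}). This
feedback is the unique equilibrium strategy in the sense of Definition \ref{def:eq}
(Theorem \ref{thm:eq}). No smallness or nondegeneracy is imposed on $D$, and the weights may be
indefinite. For example, the theorems apply to every positive Lipschitz discount function combined
with bounded random weights satisfying \eqref{standard}. At $p=2$ both conclusions fail, even for a
scalar problem with an arbitrarily small $\frac12$-H\"older constant (Theorem \ref{thm:sharp}).
We make no claim about nonlinear strategies.

The proof has four steps.

\smallskip
(i) Admissible feedbacks form an open subset of BMO (Lemmas \ref{lem:lyap}--\ref{lem:input}). For each
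of them the diagonal $\La(s,s)$ exists (Lemma \ref{lem:diag}). A doubling of the state shows that it
depends on the feedback in a Lipschitz way (Lemma \ref{lem:double}).

\smallskip
(ii) For the a priori estimate (Proposition \ref{prop:apriori}), we follow the curve of trajectories
obtained by switching the feedback on at time $t$. The ERE makes the increments of this curve nearly
orthogonal. Together with Young's estimate, this bounds the $2$-variation of the curve
\emph{linearly} in terms of its endpoint.

\smallskip
(iii) Near any approximate solution, the Picard map is a contraction for a weighted BMO norm on the
whole of $[0,T]$ (Theorem \ref{thm:local}).

\smallskip
(iv) We deform the weights to trivial ones. By (ii) and (iii), solutions can be continued in both
directions in steps of fixed length. This gives existence and uniqueness together.

\smallskip
Section \ref{sec:pre} contains the linear theory and Section \ref{sec:apriori} the a priori estimate.
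Section \ref{sec:wp} proves well-posedness and identifies the equilibrium. Section \ref{sec:sharp}
gives the counterexample. Two lemmas from real analysis are proved in the Appendix.

\subsection{Related literature}

For general treatments of equilibria in continuous time, see \cite{BKM,Yong2012}. Besides
\cite{Yong2017,MaWang}, EREs with deterministic data have been studied for systems without noise
\cite{Cai}, in infinite dimensions \cite{DouLu}, with indefinite control weights \cite{LuMa}, and for
forward-backward systems \cite{LMW1}. L\"u, Ma and Wang \cite{LMW2} recently proved global
well-posedness of the equilibrium HJB equation with controlled diffusion. Their setting is Markovian
and uniformly elliptic, with smooth bounded data and a compact control set.

For random data, Hu, Jin and Zhou \cite{HJZ1,HJZ2} characterized open-loop equilibria and constructed
them in special cases with a scalar state. Wang and Zheng \cite{WangZheng} characterized closed-loop
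equilibria. Hern\'andez and Possama\"{\i} \cite{HP} developed a non-Markovian theory, with
well-posedness when only the drift is controlled. Hamaguchi \cite{Hamaguchi} pointed out that the
diagonal of a family of martingale integrands may be undefined, and constructed it for families that
are $C^1$ in $t$. We know of no earlier global solvability theorem for \eqref{ERE}--\eqref{Theta} with
general random coefficients, even for weights that are smooth in $t$.

Several of our tools are borrowed. The Picard map on feedbacks and the use of monotonicity along the
diagonal come from \cite{MaWang}. For time-consistent problems that map is Kleinman's iteration
\cite{Kleinman}. The link between moment bounds for stochastic exponentials and BMO is classical in
dimension one \cite{Kazamaki}; see \cite{DelbaenTang} for systems. Passing to $P^{-1}$ is a device of
Kohlmann and Tang \cite{KT}. Lemma \ref{lem:pos} is a random version of a fact in \cite{SLY}, and
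Lemma \ref{lem:young} is Young's estimate \cite{Young}.

\section{Preliminaries}\label{sec:pre}

Matrices carry the Frobenius norm. A \emph{weight} is a triple $M=(Q,R,G)$ of bounded symmetric
matrices of sizes $n,m,n$, where $Q,R$ are progressively measurable on $[0,T]$ and $G$ is
$\cF_T$-measurable. We denote by $\|M\|$ the supremum over $(s,\omega)$ of the norms of the three
entries. We write $M\ge0$ if all three are positive semi-definite. Put
$M(t)=(Q(t,\cdot),R(t,\cdot),G(t))$.

\medskip\noindent\textbf{(H1)}
The processes $A,B,C,D$ are progressively measurable and bounded by $L$. Each $M(t)$ is a weight with
$\|M(t)\|\le L$, and $t\mapsto M(t)$ is continuous for $\|\cdot\|$.

\medskip\noindent\textbf{(H2)}
There is $\delta>0$ such that $\E J(t,0;u)\ge\delta\,\E\int_t^T|u|^2ds$ for all $t$ and all
$u\in\cU[t,T]$.

\medskip\noindent\textbf{(H3)} One of the following holds.
\begin{itemize}
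\item[(a)] $M(t)\le M(r)$ whenever $t\le r$.
\item[(b)] There are $p\in[1,2)$ and a continuous, strictly increasing $\mu:[0,T]\to\R$ such that
$\|M(r)-M(t)\|\le(\mu(r)-\mu(t))^{1/p}$ whenever $t\le r$.
\end{itemize}

Condition \eqref{standard} implies (H2). Under (H1), alternative (b) says that $M(\cdot)$ has finite
$p$-variation. It holds if $M(\cdot)$ is H\"older continuous with exponent $\alpha>\frac12$. Weights
given only for $s\ge t$ are extended by $Q(t,s)=Q(s,s)$ and $R(t,s)=R(s,s)$ for $s<t$, which preserves
the assumptions. Set
\[
\rho(a,b)=\|M(b)-M(a)\|\ \text{ in case (a)},\qquad \rho(a,b)=(\mu(b)-\mu(a))^{1/p}\ \text{ in case (b)}.
\]
In both cases $\|M(r)-M(t)\|\le\rho(a,b)$ for $t,r\in[a,b]$, and $\rho(a,b)\to0$ uniformly as $b-a\to0$.

Assumption (H1) is in force throughout. Generic constants $\cC$ depend only on the \emph{data}: these
are $T,n,m,L$, together with $\delta$ under (H2) and $p,\rho$ under (H3). Constants $\cC_K$ may also
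depend on $K$.

For a progressively measurable $H$, define
\[
\|H\|_{[a,b]}^2=\sup_\tau\Big\|\E_\tau\int_\tau^T|H(s)|^2\mathbf 1_{[a,b]}(s)ds\Big\|_\infty,
\qquad \|H\|_*=\|H\|_{[0,T]},
\]
where $\tau$ runs over the stopping times in $[0,T]$. The processes with $\|H\|_*<\infty$ form the
Banach space BMO. Squared norms are subadditive for processes with disjoint supports.

We use two standard inequalities. Solutions of \eqref{state} satisfy
\begin{equation}\label{sde}
\E_\tau\sup_{s\ge\tau}|X(s)|^2\le\cC\Big(|X(\tau)|^2+\E_\tau\int_\tau^T|u|^2ds\Big).
\end{equation}
For any continuous adapted $X$, integration by parts against the running maximum of $|X|^2$ gives
\begin{equation}\label{energy}
\E_\tau\int_\tau^T|H|^2|X|^2ds\le\|H\|_*^2\,\E_\tau\sup_{s\ge\tau}|X(s)|^2 .
\end{equation}
Condition \eqref{adm} extends to stopping times, by approximation from above with finitely valued ones
and Fatou's lemma. Hence
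\begin{equation}\label{flow}
\E_\tau\sup_{s\ge\tau}|\Phi(\tau,s)|^2\le\cC_K,\qquad\Th\in\cA_K.
\end{equation}

Let $Y(t,\cdot)$ be a family of processes and $\pi=\{t_i\}$ a deterministic partition. Put
$Y^\pi(s)=Y(t_i,s)$ for $s\in[t_i,t_{i+1})$. We call $\wh Y$ the \emph{diagonal} of $Y$ if
$\int_0^T|Y^\pi-\wh Y|^2ds\to0$ in probability as the mesh $|\pi|$ tends to zero. This is the meaning
of $P(s,s)$ and $\La(s,s)$ in \eqref{Theta}. By (H1), $\wh R(s)=R(s,s)$.

\begin{definition}\label{def:sol}
A \emph{solution} of the ERE is a family $(P(t,\cdot),\La(t,\cdot))$, $t\in[0,T]$, of symmetric
progressively measurable processes on $[t,T]$ such that:
\begin{itemize}
\item[(i)] $P$ is bounded, $P(t,\cdot)$ is continuous, and $\int_t^T|\La(t,s)|^2ds<\infty$ a.s.;
\item[(ii)] $P$ and $\La$ have diagonals, and $\wh R+D^\top\wh PD$ is invertible;
\item[(iii)] the feedback \eqref{Theta} is admissible, and \eqref{ERE} holds for every $t$.
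\end{itemize}
\end{definition}

Under \eqref{standard}, admissibility is automatic when $P\ge0$. Indeed, It\^o's formula and Fatou's
lemma give $\delta\,\E_t\int_t^T|\Th\Phi(t,s)x|^2ds\le\ip{P(t,t)x}{x}$.

We begin with an estimate for linear BSDEs.

\begin{lemma}\label{lem:bmo}
Let $\|\Th\|_*\le K$. Suppose that a symmetric adapted process $Y$ satisfies $|Y|\le y$, for a constant
$y$, and
\[
dY=-[\cL_\Th(Y,Z)+f]ds+Z\,dW+dF\quad\text{on }[a,b].
\]
Here $F$ is an adapted right-continuous step process that jumps at finitely many deterministic times.
Let $\gamma_f<\infty$ and $\gamma_F$ be the smallest constants with
$\E_\tau\int_\tau^b|f|ds\le\gamma_f$ and $\E_\tau\sum_{\tau<s\le b}|\Delta F(s)|\le\gamma_F$ for all
stopping times $\tau$ in $[a,b]$. Then
\begin{equation}\label{bmo1}
\|Z\|_{[a,b]}^2\le\cC_K\,y\,(y+\gamma_f+\gamma_F).
\end{equation}
If the jumps of $F$ are positive semi-definite, then $\|Z\|_{[a,b]}+\gamma_F\le\cC_K(y+\gamma_f)$.
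\end{lemma}

\begin{proof}
The jumps are bounded by $2y$, so $\gamma_F<\infty$. Apply It\^o's formula to $|Y|^2$. We have
\[
2|\ip{Y}{\cL_\Th(Y,Z)}|\le\tfrac12|Z|^2+\cC y^2(1+|\Th|^2),
\]
and a jump changes $|Y|^2$ by at most $2y|\Delta F|$. Localizing and taking $\E_\tau$ gives
\eqref{bmo1}. If $\Delta F\ge0$, then $|\Delta F|\le\tr\Delta F$. Taking the trace and $\E_\tau$ in the
equation itself gives $\gamma_F\le\cC_K(y+\gamma_f+\|Z\|_{[a,b]})$. Insert this in \eqref{bmo1}.
\end{proof}

\begin{lemma}\label{lem:lyap}
Let $\Th\in\cA_K$ and let $M=(Q,R,G)$ be a weight. On any interval $[t,T]$, the equation
\begin{equation}\label{lyap}
dP=-[\cL_\Th(P,\La)+Q+\Th^\top R\Th]ds+\La\,dW,\qquad P(T)=G,
\end{equation}
has exactly one solution with $P$ bounded. It is given by
\begin{equation}\label{repr}
P(s)=\E_s\Big[\Phi(s,T)^\top G\Phi(s,T)+\int_s^T\Phi(s,r)^\top(Q+\Th^\top R\Th)\Phi(s,r)dr\Big].
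\end{equation}
Moreover, $\|\Th\|_*\le\cC_K$ and $\|P\|_\infty+\|\La\|_*\le\cC_K\|M\|$.
\end{lemma}

\begin{proof}
By \eqref{adm} and \eqref{flow}, formula \eqref{repr} defines a process with $|P|\le\cC_K\|M\|$, and
\[
\Phi^\top P\Phi+\int_0^\cdot\Phi^\top(Q+\Th^\top R\Th)\Phi\,dr
\]
is a martingale. Since $\Phi^{-1}$ is an It\^o process, martingale representation gives
$dP=\beta\,ds+\La\,dW$ for some $\beta,\La$. The drift of $\Phi^\top P\Phi$ is
$\Phi^\top[\beta+\cL_\Th(P,\La)]\Phi$, which identifies $\beta$. Conversely, for any bounded solution
the displayed process is a local martingale with integrable supremum. This gives \eqref{repr}.

To bound $\Th$, take $M=(0,I,I)$. It\^o's formula for $|X|^2$ shows that solutions of \eqref{state}
satisfy, for $r\ge t$,
\[
\E_t|X(r)|^2\le\E_t|X(T)|^2+\cC\,\E_t\int_r^T(|X|^2+|u|^2)ds.
\]
By Gronwall's inequality, $|\xi|^2\le\cC\,\E_t[|X(T)|^2+\int_t^T|u|^2ds]$. Thus
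$\cC^{-1}I\le P\le\cC_KI$ for this weight. The drift of $\Pi=P^{-1}$ is
\[
\Pi\big[PA_\Th+A_\Th^\top P+(PC_\Th+\La)^\top\Pi(PC_\Th+\La)+\Th^\top\Th\big]\Pi .
\]
Its trace is at least $|\Th\Pi|^2+2\tr(A_\Th\Pi)\ge\cC_K^{-1}|\Th|^2-\cC_K$. Since $\tr\Pi$ is bounded,
localization gives $\|\Th\|_*\le\cC_K$. The bound on $\La$, for a general weight, now follows from
\eqref{bmo1} with $F=0$.
\end{proof}

With $(P,\La)$ as in Lemma \ref{lem:lyap}, define
\begin{equation}\label{Sigma}
N=R+D^\top PD,\qquad \Si=N\Th+B^\top P+D^\top PC+D^\top\La .
\end{equation}
For fixed $\Th$, the processes $P,\La,N,\Si$ are linear in $M$, and
$\|N\|_\infty+\|\Si\|_*\le\cC_K\|M\|$.

The \emph{pair with input} $v\in\cU[t,T]$ from $(t,\xi)$ is $z=(X,u)$, where $X$ solves \eqref{state}
with $u=\Th X+v$. For two pairs on $[t,T]$, write
\[
\ip{z}{z'}_M=\ip{GX(T)}{X'(T)}+\int_t^T\big(\ip{QX}{X'}+\ip{Ru}{u'}\big)ds .
\]

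\begin{lemma}\label{lem:input}
Let $\Th\in\cA_K$, and let $z=(X,u)$ be the pair with input $v$ from $(t,\xi)$.
\begin{itemize}
\item[\rm(i)] The map $v\mapsto u$ is a bijection of $\cU[t,T]$, and
\begin{align*}
\E_t\Big[\sup_{s\ge t}|X|^2+\int_t^T|u|^2ds\Big]&\le\cC_K\Big(|\xi|^2+\E_t\int_t^T|v|^2ds\Big),\\
\E_t\int_t^T|v|^2ds&\le\cC_K\Big(|\xi|^2+\E_t\int_t^T|u|^2ds\Big).
\end{align*}
\item[\rm(ii)] For every weight $M$,
\begin{equation}\label{square}
\E_t\ip zz_M=\ip{P(t)\xi}{\xi}+\E_t\int_t^T\big(2\ip{\Si X}{v}+\ip{Nv}{v}\big)ds .
\end{equation}
If $\bar z=(\bar X,\Th\bar X)$ is the pair with input $0$ from $(t,\xi)$, then
\begin{equation}\label{polar}
\E_t\ip{\bar z}{z-\bar z}_M=\E_t\int_t^T\ip{\Si\bar X}{v}ds .
\end{equation}
\item[\rm(iii)] There are $r_K>0$ and $K'$, depending only on $K$ and the data, such that
$\Th+H\in\cA_{K'}$ whenever $\|H\|_*\le r_K$.
\end{itemize}
\end{lemma}

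\begin{proof}
By It\^o's formula,
\begin{equation}\label{locmart}
\ip{PX}{X}+\int_t^\cdot\big(\ip{QX}{X}+\ip{Ru}{u}-2\ip{\Si X}{v}-\ip{Nv}{v}\big)ds
\end{equation}
is a local martingale. First take $M=(0,I,0)$, so that $P\ge0$. Let $\sigma$ run through a localizing
sequence along which $\int_t^\sigma|u|^2ds$ is bounded. Put $U=\E_t\int_t^\sigma|u|^2ds$ and
$V=\E_t\int_t^T|v|^2ds$. By \eqref{sde} and \eqref{energy},
\[
U\le\cC_K\big(|\xi|^2+(|\xi|^2+U)^{1/2}V^{1/2}+V\big).
\]
Hence $U\le\cC_K(|\xi|^2+V)$, and the first inequality in (i) follows. The second inequality and the
bijectivity follow from $v=u-\Th X$, \eqref{sde} and \eqref{energy}.

For any weight, \eqref{locmart} now has an integrable supremum, which proves \eqref{square}.
Subtracting from it the same identity for $\bar z$ and for $z-\bar z$ gives \eqref{polar}.

For (iii), let $(X,u)$ be generated by $\Th+H$ from $(t,x)$, and let $\sigma$ be the exit time of $X$
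from a large ball, capped at $T$. Apply (i) to the input $HX\mathbf 1_{[t,\sigma]}$:
\[
\E_t\Big[\sup_{t\le s\le\sigma}|X|^2+\int_t^\sigma|u|^2ds\Big]
\le\cC_K\Big(|x|^2+\|H\|_*^2\,\E_t\sup_{t\le s\le\sigma}|X|^2\Big).
\]
If $\cC_K\|H\|_*^2\le1$, the last term is absorbed. Let the radius of the ball tend to infinity.
\end{proof}

Given an admissible $\Th$, we write $P(t,\cdot),\La(t,\cdot),N(t,\cdot),\Si(t,\cdot)$ for the processes
on $[0,T]$ associated with the weight $M(t)$. By linearity,
\begin{equation}\label{cont}
\|P(r,\cdot)-P(t,\cdot)\|_\infty+\|\La(r,\cdot)-\La(t,\cdot)\|_*+\|\Si(r,\cdot)-\Si(t,\cdot)\|_*
\le\cC_K\|M(r)-M(t)\| .
\end{equation}
In particular, $P^\pi$ and $N^\pi$ converge uniformly to diagonals $\wh P$ and $\wh N$.

\begin{lemma}\label{lem:pos}
Under {\rm(H1)--(H2)}, $\wh N\ge\delta I$ a.e.\ for every admissible $\Th$.
\end{lemma}

\begin{proof}
Fix $t\le r<T$ and a bounded $\cF_r$-measurable vector $\eta$. The pair with input
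$\eta\mathbf 1_{[r,r+\e]}$ from $(t,0)$ satisfies $\E\sup|X|^2=O(\e)$. For $H=\Th$ and for
$H=\Si(t,\cdot)$, it follows that
\[
\E\int_r^{r+\e}|HX|ds\le\Big(\E\int_r^{r+\e}|H|^2ds\Big)^{1/2}O(\e)=o(\e).
\]
So (H2) and \eqref{square} give $\E\int_r^{r+\e}\ip{(N(t,s)-\delta I)\eta}{\eta}ds\ge o(\e)$. Therefore
$N(t,r)\ge\delta I$ at every Lebesgue point $r\ge t$ of the $L^1(\Omega)$-valued function
$N(t,\cdot)$. Thus $N^\pi\ge\delta I$ for every $\pi$, and we pass to the limit.
\end{proof}

We next construct the diagonal of $\La$. For a family with diagonals, put
\[
\osc_{[a,b]}(P,\La)=\big\|(\wh P-P(a,\cdot))\mathbf 1_{[a,b]}\big\|_\infty+\|\wh\La-\La(a,\cdot)\|_{[a,b]}.
\]

\begin{lemma}\label{lem:diag}
Assume {\rm(H1)} and {\rm(H3)}, and let $\Th\in\cA_K$. As $|\pi|\to0$, the processes $\La^\pi$ and
$\Si^\pi$ converge in BMO to diagonals $\wh\La$ and $\wh\Si$. Moreover,
\begin{equation}\label{osc}
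\osc_{[a,b]}(P,\La)+\|\wh\Si-\Si(a,\cdot)\|_{[a,b]}\le\cC_K\,\rho(a,b),\qquad0\le a<b\le T.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Sigma} and \eqref{cont}, it is enough to show that $\La^\pi$ is Cauchy and that
\begin{equation}\label{oscpi}
\|\La^\pi-\La(a,\cdot)\|_{[a,b]}\le\cC_K\,\rho(a,b)\quad\text{for every partition $\pi$ of }[a,b].
\end{equation}

\emph{Case} (a). Apply Lemma \ref{lem:bmo} to $Y=P^\pi-P(a,\cdot)$ and $Z=\La^\pi-\La(a,\cdot)$. Here
\[
f=Q^\pi-Q(a,\cdot)+\Th^\top(R^\pi-R(a,\cdot))\Th,\qquad \Delta F(t_i)=P(t_i,t_i)-P(t_{i-1},t_i)
\]
at the interior points $t_i$. The jumps are positive semi-definite by \eqref{repr}, and
$y+\gamma_f\le\cC_K\rho(a,b)$. This gives \eqref{oscpi} and also $\gamma_F\le\cC_K\rho(a,b)$.

For two partitions of $[0,T]$, apply \eqref{bmo1} to $P^\pi-P^{\pi'}$. Its constants $\gamma_f$ and
$\gamma_F$ are bounded, by what we have just shown, and $y\to0$ as the meshes tend to zero. So
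$\La^\pi$ is Cauchy.

\emph{Case} (b). Divide $[a,b)$ into $2^k$ half-open cells with equal increments of $\mu$. For
$s\in[t_i,t_{i+1})$, let $a_k(s)$ be the left endpoint of the cell containing $t_i$, and put
$\La_k(s)=\La(a_k(s),s)$. Then $\La_0=\La(a,\cdot)$, and $\La_k\to\La^\pi$ by \eqref{cont}.

The pair $(a_k,a_{k+1})$ takes at most $2^{k+1}$ values, and its two entries lie in one cell of
level $k$. Hence
\[
\|\La_{k+1}-\La_k\|_{[a,b]}^2\le\cC_K\,2^{k+1}\,2^{-2k/p}\rho(a,b)^2 .
\]
The square roots are summable because $p<2$. This proves \eqref{oscpi}. If $\pi'$ refines $\pi$, then
\eqref{oscpi} on each interval of $\pi$ gives
$\|\La^{\pi'}-\La^\pi\|_*^2\le\cC_K\sum_i(\mu(t_{i+1})-\mu(t_i))^{2/p}$, which tends to zero with
$|\pi|$.
\end{proof}

\begin{lemma}\label{lem:double}
Assume {\rm(H1)} and {\rm(H3)}. Let $(P_i,\La_i)$ correspond to $\Th_i\in\cA_K$, $i=1,2$. Then
\[
\osc_{[a,b]}(P_1-P_2,\La_1-\La_2)\le\cC_K\,\rho(a,b)\,\|\Th_1-\Th_2\|_{[a,T]} .
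\]
\end{lemma}

\begin{proof}
Let $\theta=\|\Th_1-\Th_2\|_{[a,T]}\le\cC_K$. We may assume $\theta>0$. Put
$H=\theta^{-1}(\Th_1-\Th_2)\mathbf 1_{[a,T]}$. Consider two copies of \eqref{state}, driven by the same
$W$, with pairs $z=(X,u)$ and $z'=(X',u')$. On this doubled system use the feedback
\[
u=\Th_2X,\qquad u'=\Th_1X'+HX .
\]
Since $\|H\|_*=1$, this feedback is admissible with a constant $\cC_K$, by \eqref{energy} and
Lemma \ref{lem:input}(i).

Start from $(x,0)$ at a time $s\ge a$. Then $u+\theta u'=\Th_1(X+\theta X')$, so $z+\theta z'$ is the
pair generated by $\Th_1$ from $(s,x)$. With $q(z)=\E_s\ip zz_{M(t)}$, we get
\[
\ip{(P_1-P_2)(t,s)x}{x}=q(z+\theta z')-q(z)=\theta\big[q(z+z')-q(z)+(\theta-1)q(z')\big].
\]
Each of $q(z+z')$, $q(z)$ and $q(z')$ is a cost for the doubled system. The corresponding weights
satisfy (H1) and the same alternative of (H3) as $M$, with increments at most $2\rho$.

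Thus, for $s\ge a$, $\theta^{-1}(P_1-P_2)$ is a linear combination, with bounded coefficients, of the
upper left blocks of three families to which Lemma \ref{lem:diag} applies. Comparing martingale parts,
the same combination represents $\theta^{-1}(\La_1-\La_2)$. Now use \eqref{osc}.
\end{proof}

\begin{remark}\label{rem:fixed}
Under (H1)--(H3), the lemmas above define, for every admissible $\Th$, an element of BMO:
\begin{equation}\label{Gamma}
\Gamma[\Th]=-\wh N^{-1}\big(B^\top\wh P+D^\top\wh PC+D^\top\wh\La\big)=\Th-\wh N^{-1}\wh\Si .
\end{equation}
By the uniqueness in Lemma \ref{lem:lyap}, solutions of the ERE correspond bijectively to fixed points
of $\Gamma$. These are the admissible feedbacks with $\wh\Si=0$.
\end{remark}

\section{A priori estimates}\label{sec:apriori}

All constants so far depend on $K$. We now bound $K$ for a fixed point of $\Gamma$. We need the
following form of Young's estimate, proved in the Appendix. For a symmetric bilinear form $q$ we write
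$q(y)=q(y,y)$.

\begin{lemma}\label{lem:young}
Let $p\in[1,2)$ and let $\mu$ be increasing. Let $q_t$, $t\in[a,b]$, be symmetric bilinear forms on a
normed space, with $\|q_r-q_t\|\le(\mu(r)-\mu(t))^{1/p}$ for $t\le r$. Let $y_t$ be a path with
$V^2=\sup_\pi\sum_i\|y_{t_{i+1}}-y_{t_i}\|^2<\infty$. Then, for every partition of $[a,b]$,
\[
\Big|\sum_i(q_{t_{i+1}}-q_{t_i})(y_{t_{i+1}})-(q_b-q_a)(y_b)\Big|
\le c_p\,(\mu(b)-\mu(a))^{1/p}\,V\sup_t\|y_t\|,
\]
where $c_p$ depends only on $p$.
\end{lemma}

\begin{proposition}\label{prop:apriori}
Assume {\rm(H1)--(H3)}. There is a constant $K^*$, depending only on the data, such that every
admissible $\Th$ with $\wh\Si=0$ belongs to $\cA_{K^*}$.
\end{proposition}

\begin{proof}
Fix an initial pair $(t_*,\xi)$. For pairs $z=(X,u)$ and $z'$ on $[t_*,T]$, put
\[
\|z\|^2=\E\Big[|X(T)|^2+\int_{t_*}^T(|X|^2+|u|^2)ds\Big],\qquad q_t(z,z')=\E\ip{z}{z'}_{M(t)} .
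\]
Then $\|q_t\|\le L$ and $\|q_r-q_t\|\le\|M(r)-M(t)\|$.

Let $X^0$ be the state from $(t_*,\xi)$ with zero control. By \eqref{energy}, $v=-\Th X^0$ lies in
$\cU[t_*,T]$. Let $z_t$ be the pair with input $v\mathbf 1_{[t_*,t]}$ from $(t_*,\xi)$. It uses no
control before $t$ and follows $\Th$ afterwards. Thus $z_{t_*}$ is the closed-loop pair, while
$z_T=(X^0,0)$ satisfies $\|z_T\|^2\le\cC\,\E|\xi|^2$. It suffices to prove
\begin{equation}\label{goal}
\|z_{t_*}\|\le\cC\|z_T\|,
\end{equation}
since the choice $\xi=x\mathbf 1_F$ with $F\in\cF_{t_*}$ then gives \eqref{adm}.

For $a\le b$, the pair $z_b-z_a$ vanishes on $[t_*,a]$. By (H2) and \eqref{sde}, there is $c>0$,
depending only on the data, such that
\begin{equation}\label{coercive}
q_a(z_b-z_a)\ge c\|z_b-z_a\|^2 .
\end{equation}

\textbf{Step 1. An energy identity.}
Fix $[a,b]\subset[t_*,T]$. For $t\in[a,b]$, let $y_t$ denote either $z_t$ or $z_t-z_a$. Let $Y$ be the
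state of $y_b$; the state of $y_t$ agrees with $Y$ up to time $t$. By \eqref{square} for the weight
$M(t)$,
\[
q_t(y_r)-q_t(y_t)=\E\int_t^r\big(2\ip{\Si(t,s)Y}{v}+\ip{N(t,s)v}{v}\big)ds,\qquad a\le t\le r\le b.
\]
Sum this over a partition $\pi$ of $[a,b]$. As $|\pi|\to0$, we have $\|\Si^\pi\|_{[a,b]}\to0$ by
Lemma \ref{lem:diag}, and $N^\pi\to\wh N$ uniformly. Using \eqref{energy}, we obtain
\begin{equation}\label{identity}
q_b(y_b)-q_a(y_a)=w(a,b)+\lim_{|\pi|\to0}\sum_i(q_{t_{i+1}}-q_{t_i})(y_{t_{i+1}}),
\end{equation}
where $w(a,b)=\E\int_a^b\ip{\wh Nv}{v}ds$. By Lemma \ref{lem:pos}, $w\ge0$.

\textbf{Step 2. Case (a).}
The sums in \eqref{identity} are nonnegative. Hence
\begin{equation}\label{mono}
q_{t_*}(z_{t_*})\le q_T(z_T).
\end{equation}
Expand the left side around $z_T$ and use \eqref{coercive}. This gives
\[
c\|z_{t_*}-z_T\|^2\le2L\|z_T\|^2+2L\|z_T\|\,\|z_{t_*}-z_T\|,
\]
and \eqref{goal} follows.

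\textbf{Step 3. Case (b).}
Let $V(a,b)^2=\sup_\pi\sum_i\|z_{t_{i+1}}-z_{t_i}\|^2$, the supremum being over partitions of $[a,b]$.
It is finite by Lemma \ref{lem:input}(i). Only its finiteness will be used, so the admissibility
constant of $\Th$ does not enter the estimates. By \eqref{identity} and Lemma \ref{lem:young},
\begin{equation}\label{young}
|q_a(y_b)-q_a(y_a)-w(a,b)|\le c_p\,\rho(a,b)\,V(a,b)\sup_{a\le t\le b}\|y_t\| .
\end{equation}

Take first $y_t=z_t-z_a$. With \eqref{coercive}, we get
\[
c\|z_b-z_a\|^2\le w(a,b)+c_p\,\rho(a,b)V(a,b)^2 .
\]
Apply this to each interval of a partition of $[a,b]$ and add. The function $w$ is additive and $V^2$ is
superadditive. Omitting the argument $(a,b)$, we find
\begin{equation}\label{Vw}
cV^2\le w+c_p\rho V^2 .
\end{equation}

Take next $y_t=z_t$. By \eqref{coercive},
\[
q_a(z_b)-q_a(z_a)=2q_a(z_b,z_b-z_a)-q_a(z_b-z_a)\le2L\|z_b\|V .
\]
So \eqref{young} gives
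\begin{equation}\label{wV}
w\le2L\|z_b\|V+c_p\rho V(\|z_b\|+V).
\end{equation}

Suppose that $c_p\rho(a,b)\le c/4$. Then \eqref{Vw} and \eqref{wV} imply
$V\le(4L/c+\frac12)\|z_b\|$, and so
\[
\|z_a\|\le(2+4L/c)\|z_b\| .
\]
The interval $[t_*,T]$ splits into at most $1+(4c_p/c)^p(\mu(T)-\mu(0))$ such intervals. This proves
\eqref{goal}.
\end{proof}

\section{Well-posedness of the ERE}\label{sec:wp}

We first estimate the map \eqref{Gamma}.

\begin{lemma}\label{lem:Gamma}
Assume {\rm(H1)--(H3)}. Let $\Th_1,\Th_2\in\cA_K$ and $H=\Th_1-\Th_2$. For $0\le a<b\le T$,
\begin{equation}\label{GammaLip}
\|\Gamma[\Th_1]-\Gamma[\Th_2]\|_{[a,b]}
\le\cC_K\Big[\big(\rho(a,b)+\|\wh\Si_2\|_*+\|H\|_*\big)\|H\|_{[a,b]}+\|H\|_{[b,T]}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Denote the square bracket by $\gamma$. Put $Y=(P_1-P_2)(a,\cdot)$ and $Z=(\La_1-\La_2)(a,\cdot)$.
Subtracting the two equations \eqref{lyap} gives
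\[
dY=-[\cL_{\Th_1}(Y,Z)+f]ds+Z\,dW,\qquad Y(T)=0,
\]
where
\[
f=H^\top\Si_2(a,\cdot)+\Si_2(a,\cdot)^\top H+H^\top N_2(a,\cdot)H .
\]
We know that $\|H\|_*+\|\Si_2(a,\cdot)\|_*\le\cC_K$. By \eqref{osc},
$\|\Si_2(a,\cdot)\|_{[a,b]}\le\|\wh\Si_2\|_*+\cC_K\rho(a,b)$. Splitting the integral at $b$ and using
the Cauchy--Schwarz inequality, we get $\E_\tau\int_\tau^T|f|ds\le\cC_K\gamma$ for all $\tau\ge a$.

As in \eqref{repr}, $Y(s)=\E_s\int_s^T\Phi_1(s,r)^\top f\,\Phi_1(s,r)dr$. So \eqref{energy} and
\eqref{flow} give $|Y|\le\cC_K\gamma$ on $[a,T]$. Then \eqref{bmo1} gives
$\|Z\|_{[a,T]}\le\cC_K\gamma$. With Lemma \ref{lem:double}, we obtain
\[
\|(\wh P_1-\wh P_2)\mathbf 1_{[a,b]}\|_\infty+\|\wh\La_1-\wh\La_2\|_{[a,b]}\le\cC_K\gamma .
\]
Finally, $\wh N_i\ge\delta I$ and $\|\wh P_i\|_\infty+\|\wh\La_i\|_*\le\cC_K$. The first expression in
\eqref{Gamma} now yields \eqref{GammaLip}.
\end{proof}

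\subsection{Local solvability}

The next result is local in the space of feedbacks, and holds on the whole time interval.

\begin{theorem}\label{thm:local}
Assume {\rm(H1)--(H3)}. For every $K$ there are $e_0,r_0,\cC_0>0$, depending only on $K$ and the data,
with the following property. Let $\Th^0\in\cA_K$ and suppose that
$e=\|\Gamma[\Th^0]-\Th^0\|_*\le e_0$. Then the iterates $\Th^{k+1}=\Gamma[\Th^k]$ are admissible and
converge to a fixed point $\Th$ of $\Gamma$, with
\[
\|\Th^k-\Th\|_*\le\cC_0\,2^{-k}e,\qquad k\ge0 .
\]
Moreover, $\Gamma$ has at most one fixed point within distance $r_0$ of $\Th^0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:input}(iii), the ball of radius $r_K$ about $\Th^0$ lies in $\cA_{K'}$. Let
$\cC_1\ge1$ be the constant in \eqref{GammaLip} for $K'$. Taking $[a,b]=[0,T]$ there shows that
$\Gamma$ is Lipschitz on the ball. Hence, for $\Th$ in the ball,
\begin{equation}\label{residual}
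\|\wh\Si\|_*\le\cC_K\|\Gamma[\Th]-\Th\|_*\le\cC_K\big(e+\|\Th-\Th^0\|_*\big).
\end{equation}
Choose $0=t_0<\dots<t_\ell=T$ with $\cC_1\rho(t_j,t_{j+1})\le\frac18$. Put $\beta=1+4\cC_1$ and
\[
\tn H=\sum_{j=0}^{\ell-1}\beta^j\|H\|_{[t_j,t_{j+1}]},\qquad\text{so that}\quad
\|H\|_*\le\tn H\le\ell\beta^\ell\|H\|_* .
\]
Let $\mathcal B=\{\Th:\tn{\Th-\Th^0}\le r\}$ and $e_0=r/(2\ell\beta^\ell)$. By \eqref{residual}, we can
fix $r\le r_K$ so small that $\cC_1(\|\wh\Si_2\|_*+\|H\|_*)\le\frac18$ for all
$\Th_1,\Th_2\in\mathcal B$, where $H=\Th_1-\Th_2$. Then \eqref{GammaLip} gives
\[
\tn{\Gamma[\Th_1]-\Gamma[\Th_2]}
\le\frac14\tn H+\cC_1\sum_i\|H\|_{[t_i,t_{i+1}]}\sum_{j<i}\beta^j
\le\Big(\frac14+\frac{\cC_1}{\beta-1}\Big)\tn H=\frac12\tn H .
\]
Also $\tn{\Gamma[\Th^0]-\Th^0}\le r/2$. So $\Gamma$ is a contraction of the complete metric space
$\mathcal B$ into itself. Take $\cC_0=2\ell\beta^\ell$ and $r_0=r/(\ell\beta^\ell)$.
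\end{proof}

\subsection{Global solvability}

\begin{theorem}\label{thm:global}
Assume {\rm(H1)--(H3)}, with $T>0$ arbitrary. The ERE \eqref{ERE}--\eqref{Theta} has exactly one
solution in the sense of Definition \ref{def:sol}. It satisfies $\wh R+D^\top\wh PD\ge\delta I$ and
\[
\sup_t\big(\|P(t,\cdot)\|_\infty+\|\La(t,\cdot)\|_{[t,T]}\big)+\|\wh\La\|_*+\|\Th\|_*\le\cC .
\]
If \eqref{standard} holds, then $P\ge0$.
\end{theorem}

\begin{proof}
For $\lambda\in[0,1]$, let $M^\lambda(t)=\lambda M(t)+(1-\lambda)(0,I,0)$. These weights satisfy
(H1)--(H3) with the constants $L\vee\sqrt m$ and $\delta\wedge1$, and their increments are bounded by
the same $\rho$. Let $\Gamma^\lambda$ be the corresponding map. By Proposition \ref{prop:apriori}, all
fixed points of all the $\Gamma^\lambda$ lie in one set $\cA_{K^*}$. Take $e_0,r_0,\cC_0$ from
Theorem \ref{thm:local} for $K^*$. They do not depend on $\lambda$.

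For fixed $\Th\in\cA_{K^*}$, linearity in the weight gives
$\wh\Si^\lambda=\lambda\wh\Si^1+(1-\lambda)\wh\Si^0$, where $\|\wh\Si^0\|_*+\|\wh\Si^1\|_*\le\cC$. So a
fixed point $\Th$ of $\Gamma^\lambda$ satisfies
\[
\|\Gamma^{\lambda'}[\Th]-\Th\|_*\le\cC_2|\lambda'-\lambda|,\qquad\lambda'\in[0,1],
\]
with $\cC_2$ depending only on the data. Choose an integer $\nu$ with
$\cC_2/\nu\le\min\{e_0,r_0/(2\cC_0)\}$. Let $S_j$ be the set of fixed points of $\Gamma^{j/\nu}$,
$0\le j\le\nu$. By Theorem \ref{thm:local},
\begin{itemize}
\item if $|i-j|=1$, each element of $S_j$ is within distance $r_0/2$ of some element of $S_i$;
\item distinct elements of $S_j$ are more than $r_0$ apart.
\end{itemize}
Suppose that $S_j$ is a single point. Then $S_{j+1}$ is nonempty and lies within distance $r_0/2$ of
that point. Hence $S_{j+1}$ is a single point too.

It remains to find $S_0$. For $\lambda=0$ and $\Th=0$ we have $P=\La=0$, so $0\in S_0$. The constant
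weight $M^0$ satisfies (H3)(a). For any $\Th\in S_0$, inequality \eqref{mono} with $t_*=0$ reads
$\E\int_0^T|\Th\Phi x|^2ds\le0$, so $\Th=0$.

Thus $S_\nu$ is a single point, and Remark \ref{rem:fixed} gives existence and uniqueness. The other
assertions follow from Lemmas \ref{lem:lyap}, \ref{lem:pos} and \ref{lem:diag}.
\end{proof}

\begin{remark}
The solution is reached by finitely many geometrically convergent iterations, whose steps involve only
linear BSDEs. For deterministic data all iterates are deterministic and $\La=0$, so we recover the
solvability theorem of \cite{MaWang}. For weights independent of $t$, we obtain a new proof of the
existence theorems of \cite{Tang2003,SXY} for the cost \eqref{cost} and one-dimensional $W$. None of
these results was used above.
\end{remark}

\subsection{The equilibrium strategy}

The following lemma measures the gain from a short deviation. It does not require (H3).

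\begin{lemma}\label{lem:regret}
Assume {\rm(H1)--(H2)}. Let $\Th\in\cA_K$, $\bar X=\Phi x$, and
\[
\cE(t,\e)=\E_t\int_t^{t+\e}|\Si(t,s)\bar X(s)|^2ds .
\]
For every $t$, $\e\in(0,T-t]$ and $u\in\cU[t,T]$,
\[
J(t,\bar X(t);u^\e)-J(t,\bar X(t);\Th\bar X)\ge-\cC_K\,\cE(t,\e).
\]
For every $t$ there is $u\in\cU[t,T]$ for which the left side is at most $-\cC_K^{-1}\cE(t,\e)$ for all
$\e$. Consequently, $\Th$ is an equilibrium strategy if and only if $\e^{-1}\cE(t,\e)\to0$ in
probability, for every $x$ and almost every $t$.
\end{lemma}

\begin{proof}
Let $v$ be the input corresponding to $u$ from $(t,\bar X(t))$. Then $u^\e$ has input
$v\mathbf 1_{[t,t+\e]}$. By \eqref{polar}, the difference of the costs is
\[
2\,\E_t\int_t^{t+\e}\ip{\Si(t,s)\bar X}{v}ds+J(t,0;u^\e-\Th\bar X).
\]
Multiplying controls by indicators of sets in $\cF_t$ shows that (H2) also holds conditionally on
$\cF_t$. By Lemma \ref{lem:input}(i), the last term therefore lies between $\cC_K^{-1}$ and $\cC_K$
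times $\E_t\int_t^{t+\e}|v|^2ds$. The lower bound follows from the Cauchy--Schwarz inequality. For the
upper bound take $v=-\cC_K^{-1}\Si(t,\cdot)\bar X$, which is in $\cU[t,T]$ by \eqref{energy}.
\end{proof}

We also need a covering lemma, proved in the Appendix.

\begin{lemma}\label{lem:vitali}
Let $\psi(a,b)\ge0$ be defined for $0\le a<b\le T$. Suppose that $\sum_i\psi(t_i,t_{i+1})\to0$ as the
mesh of the partition of $[0,T]$ tends to zero. Then $\psi(t,t+\e)=o(\e)$ for almost every $t$.
\end{lemma}

\begin{theorem}\label{thm:eq}
Assume {\rm(H1)--(H3)}. The feedback $\Th$ of Theorem \ref{thm:global} is the unique closed-loop
equilibrium strategy in the sense of Definition \ref{def:eq}. For all $x,t,\e$ and $u$, it satisfies
\begin{equation}\label{rate}
J(t,\bar X(t);u^\e)-J(t,\bar X(t);\Th\bar X)\ge-\cC\,\rho(t,t+\e)^2|\bar X(t)|^2\quad\text{a.s.}
\end{equation}
In particular, if $M(\cdot)$ is H\"older continuous with exponent $\alpha\in(\frac12,1]$, the gain from
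a deviation is $O(\e^{2\alpha})$. The equilibrium condition then holds almost surely at every $t$.
\end{theorem}

\begin{proof}
Let $\Th$ be any admissible feedback, and put
\[
\psi(a,b)=\E\int_a^b|(\Si(a,s)-\wh\Si(s))\bar X(s)|^2ds .
\]
By \eqref{energy} and Lemma \ref{lem:diag},
$\sum_i\psi(t_i,t_{i+1})\le\|\Si^\pi-\wh\Si\|_*^2\,\E\sup|\bar X|^2\to0$. So $\psi(t,t+\e)=o(\e)$ for
almost every $t$. Together with Lebesgue's differentiation theorem in $L^1(\Omega)$, this gives
\[
\e^{-1}\cE(t,\e)\longrightarrow|\wh\Si(t)\Phi(t)x|^2\quad\text{in }L^1(\Omega),\ \text{for almost every }t .
\]
The matrix $\Phi(t)$ is invertible. By Lemma \ref{lem:regret}, $\Th$ is therefore an equilibrium
strategy if and only if $\wh\Si=0$. Theorem \ref{thm:global} shows that there is exactly one such
$\Th$. For it, \eqref{energy}, \eqref{flow} and \eqref{osc} give
$\cE(t,\e)\le\cC\rho(t,t+\e)^2|\bar X(t)|^2$, which proves \eqref{rate}. In the H\"older case, take
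$p=1/\alpha$ and $\mu$ linear.
\end{proof}

\section{The case of \texorpdfstring{$\frac12$}{1/2}-H\"older weights}\label{sec:sharp}

We now show that $p=2$ cannot be allowed in (H3)(b). Let $n=m=T=1$, and consider
\begin{equation}\label{example}
dX(s)=u(s)dW(s),\qquad J(t,\xi;u)=\E_t\Big[\int_t^1u(s)^2ds+G(t)X(1)^2\Big].
\end{equation}

\begin{theorem}\label{thm:sharp}
For every $\kappa\in(0,1]$ there are $\cF_1$-measurable random variables $G(t)$ with
\[
\tfrac12\le G(t)\le\tfrac32,\qquad|G(t)-G(r)|\le\kappa|t-r|^{1/2}\qquad\text{for all }t,r,\omega,
\]
such that \eqref{example} has no equilibrium strategy in the sense of Definition \ref{def:eq}, and its
ERE has no solution in the sense of Definition \ref{def:sol}.
\end{theorem}

\begin{proof}
\textbf{Step 1. The weight.}
Let $\e_k=4^{-k^2}$ and $\varphi(r)=\operatorname{dist}(r,\mathbb Z)$. Put
\[
\eta_{k,j}=\sgn\big(W((j+1)\e_k)-W(j\e_k)\big)\quad\text{if }(j+1)\e_k\le1,
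\]
and $\eta_{k,j}=0$ otherwise. Define
\[
g_k(t)=\varphi(t/\e_k)\,\eta_{k,j+1}\quad\text{for }t\in[j\e_k,(j+1)\e_k),\qquad
G(t)=1+\frac\kappa4\sum_{k\ge1}\e_k^{1/2}g_k(t).
\]
We have $|g_k|\le\frac12$ and $|g_k(t)-g_k(r)|\le\min\{1,|t-r|/\e_k\}$. The stated bounds follow by
summing two geometric series. In particular, (H1) and \eqref{standard} hold.

When $|t-r|=\e_k$, the terms of index other than $k$ contribute $o(\e_k^{1/2})$ to $G(t)-G(r)$. Thus,
for $t\in[j\e_k,(j+1)\e_k)$ with $t\le\frac12$,
\begin{equation}\label{dG}
G(t+\e_k)-G(t)=\frac\kappa4\e_k^{1/2}\big[\varphi(t/\e_k)(\eta_{k,j+2}-\eta_{k,j+1})+o(1)\big],
\end{equation}
uniformly in $(t,\omega)$ as $k\to\infty$.

\textbf{Step 2. A necessary condition.}
Suppose that $\Th$ is either an equilibrium strategy or the feedback of a solution of the ERE. Then
$\Th\in\cA_K$ for some $K$, and $\bar X=\Phi$ is a strictly positive, continuous, square-integrable
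martingale. We claim that
\begin{equation}\label{nec}
\frac1\e\int_t^{t+\e}\Si(t,s)^2ds\to0\quad\text{in probability, for almost every }t .
\end{equation}
For an equilibrium, this follows from Lemma \ref{lem:regret}. Indeed, $\inf_s\bar X(s)>0$ a.s., and
$\E[1\wedge Z]\le\E[1\wedge\E_tZ]$ for $Z\ge0$. For a solution of the ERE, \eqref{Theta} gives
$\int_0^1(\Si^\pi)^2ds\to0$ in probability. We then apply Lemma \ref{lem:vitali} to
$\psi(a,b)=\E[(b-a)\wedge\int_a^b\Si(a,s)^2ds]$.

From now on $k$ is large and $\e=\e_k$. Put
\[
h_k(t)=\E\Big[1\wedge\frac1\e\int_t^{t+3\e}\Si(t,s)^2ds\Big],\qquad0\le t\le\tfrac34 .
\]
This function is continuous by \eqref{cont}, and its integral tends to zero by \eqref{nec}. The set
$\{t\in[0,\frac12]:\varphi(t/\e)\ge\frac14\}$ has measure $\frac14$. We can therefore choose $t=t_k$ in
this set with $h_k(t)+h_k(t+\e)\to0$.

Let $j$ be such that $t\in[j\e,(j+1)\e)$, and put
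\[
a=(j+2)\e,\qquad b=(j+3)\e,\qquad S=\e^{-1/2}\big(\Si(t+\e,\cdot)-\Si(t,\cdot)\big).
\]
Since $[a,b]\subset[t+\e,t+3\e]$, we have $\int_a^bS^2ds\to0$ in probability. By \eqref{cont},
$\|S\|_*\le\cC_K$. Hence $\E(\int_a^bS^2ds)^2\le2\|S\|_*^4$ is bounded, and the convergence holds in
$L^1$. For any $\ell>0$, \eqref{energy} gives
\[
\E\int_a^bS^2\bar X^2ds\le\ell\,\E\int_a^bS^2ds+\cC_K\,\E\big(\sup_s\bar X(s)^2-\ell\big)^+ .
\]
Letting $k\to\infty$ and then $\ell\to\infty$, we obtain
\begin{equation}\label{small}
\E\int_a^bS^2\bar X^2ds\to0 .
\end{equation}

\textbf{Step 3. A contradiction.}
Let $\eta=\eta_{k,j+2}=\sgn(W(b)-W(a))$, and let $\eta'=\eta_{k,j+1}$, which is $\cF_a$-measurable.
Write $\eta=\int_a^b\zeta\,dW$. Starting from $(a,0)$, use the control $\zeta$ on $[a,b]$ and the
feedback $\Th$ afterwards. The state $Y$ satisfies $|Y|\le1$ on $[a,b]$ and $Y(1)=\eta\,\Phi(b,1)$. The
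input $v=(\zeta-\Th Y)\mathbf 1_{[a,b]}$ satisfies $\E\int_a^bv^2ds\le2+2\|\Th\|_*^2$.

Apply \eqref{polar} to the weight $M(t+\e)-M(t)$. By \eqref{small},
\begin{equation}\label{zero}
\e^{-1/2}\,\E\big[(G(t+\e)-G(t))\,\eta\,\bar X(b)\Phi(b,1)^2\big]=\E\int_a^bS\bar Xv\,ds\longrightarrow0 .
\end{equation}
On the other hand, $(\eta-\eta')\eta=1-\eta\eta'\ge0$ a.s., $\bar X(b)>0$, $\E\bar X(b)=1$, and
$1\le\E_b\Phi(b,1)^2\le\cC_K$. By \eqref{dG}, the left side of \eqref{zero} is at least
\[
\frac\kappa{16}\,\E\big[(1-\eta\eta')\bar X(b)\big]-o(1).
\]
Since $\E_a\eta=0$, we have $|\E[\eta\eta'\bar X(b)]|\le\E|\bar X(b)-\bar X(a)|\to0$. So the left side
of \eqref{zero} has lower limit at least $\kappa/16$. This is a contradiction.
\end{proof}

\begin{remark}
The weight $G(t)$ in this example depends on Brownian increments shortly after $t$. We do not know
whether the theorems extend to rough weights that are $\cF_t$-measurable, such as $G(t)=g(W(t))$. In
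general, these satisfy neither (H3) nor the continuity requirement in (H1).
\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:young}]
Let $\bar\mu=\mu(b)-\mu(a)$. We may assume $\bar\mu,V>0$. Consider a partition with $k\ge1$ interior
points. The numbers
\[
\frac{\mu(t_i)-\mu(t_{i-1})}{\bar\mu}+\frac{\|y_{t_{i+1}}-y_{t_i}\|^2}{V^2},\qquad1\le i\le k,
\]
have sum at most $2$. So one of them is at most $2/k$. Removing the corresponding point $t_i$ changes
the sum in the lemma by
\[
(q_{t_i}-q_{t_{i-1}})\big(y_{t_{i+1}}-y_{t_i},\,y_{t_{i+1}}+y_{t_i}\big).
\]
In absolute value this is at most $2(2/k)^{1/p+1/2}\bar\mu^{1/p}V\sup_t\|y_t\|$. When all interior
points have been removed, the sum equals $(q_b-q_a)(y_b)$. Take
$c_p=2\sum_{k\ge1}(2/k)^{1/p+1/2}$, which is finite because $p<2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vitali}]
Otherwise there is $\theta>0$ such that the set
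$E=\{t:\limsup_{\e\downarrow0}\psi(t,t+\e)/\e>\theta\}$ has outer measure $2\ell>0$. Fix $h>0$. The
intervals $[t,t+\e]$ with $t\in E$, $\e<h$ and $\psi(t,t+\e)>\theta\e$ form a Vitali cover of $E$.
Choose finitely many disjoint ones of total length at least $\ell$, and complete them to a partition of
mesh less than $h$. The sum of $\psi$ over this partition is at least $\theta\ell$. Since $h$ is
arbitrary, this contradicts the assumption.
\end{proof}

\end{document}
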